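# SUMMABLE ERRORS AND THE CONVERGENCE OF A PROXIMAL-LIKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which computational errors preserve the convergence of the iterates of the Bregman proximal algorithm. The objective is convex, its domain lies in the zone of the kernel and its solution set is compact; the step sizes are bounded away from zero and infinity. For sequences with a cluster point in the zone we give a sufficient condition on the kernel, and we prove that it is necessary for decomposable, homogeneous and spectral kernels. For $1<p<2$, nonincreasing tolerances $\delta_k$ on the iterates guarantee convergence for the $\ell_p$ kernel if and only if $\sum\delta_k<\infty$, and for the Schatten $p$ kernel if and only if $\sum\delta_k^{p-1}<\infty$. In particular, summable errors can destroy convergence.

*2020 Mathematics Subject Classification*: 49M37, 65K05, 90C25.

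*Key words and phrases*: Bregman distances, Proximal methods, Summable errors, Spectral functions.

## 1. Introduction

Let $f$ be a convex function on the Euclidean space $R^n$. The proximal-like algorithm of Censor and Zenios [4] and Chen and Teboulle [5] solves the problem

$$(P)\qquad \min\{f(x):\ x\in R^n\}$$

by iterating the mappings

$$T_\lambda x=\operatorname{argmin}_u\{f(u)+\lambda^{-1}D(u,x)\},\qquad D(u,x)=D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle .$$

Zaslavski [14] proved that this algorithm is stable in the following sense: if the errors are small, then the iterates eventually stay close to the solution set. He measured the errors either by the distance to the exact iterate or by the excess value of the auxiliary problem. His theorems leave open whether the iterates themselves converge when these errors decay.

For $\psi=\|\cdot\|^2/2$, summable errors in the iterates preserve convergence (Rockafellar [11]). The introduction of [14] attributes the corresponding statement for Bregman functions to Eckstein [6]. Eckstein's errors, however, enter the optimality condition of the auxiliary problem, so they displace $\nabla\psi(x)$ rather than $x$. Summability passes from errors in $x$ to errors in $\nabla\psi(x)$ when $\nabla\psi$ is Lipschitz, but a Bregman function need only have a continuous gradient. We therefore ask: *for which kernels $\psi$ do summable errors, measured as in [14], preserve convergence, and what replaces summability for the other kernels?*

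Further sufficient error criteria are due to Kiwiel [8], who used $\epsilon$-subgradients, to Solodov and Svaiter [12], who used relative errors, and to Yang and Toh [13], whose criterion contains those of [6, 8]. Sufficient conditions for the convergence of inexact Bregman monotone iterations are found in [3, 10]; see also [1]. We know of no earlier necessary condition on the kernel. Bolte and Pauwels [2] built a kernel for which exact mirror descent fails to converge, with iterates approaching the boundary of the zone. In our examples the solutions are interior, the exact algorithm converges, and the kernel may be a classical one.

We now fix the setting. A *kernel* is a strictly convex, continuously differentiable function $\psi$ on a nonempty open convex set $S\subset R^n$, its zone, such that $\nabla\psi(S)=R^n$. By invariance of domain, $\nabla\psi:S\to R^n$ is a homeomorphism. An *objective* is a convex lower semicontinuous function $f:R^n\to R^1\cup\{\infty\}$ with $\operatorname{dom}f\subset S$ whose set of minimizers $X_*$ is nonempty and bounded. Its minimal value is denoted by $f_*$. The sublevel sets of $f$ are compact subsets of $S$, so $T_\lambda:S\to S$ is well defined. This setting contains that of [14]. We write $\rho(x,A)$ for the distance from $x$ to a set $A$.

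Throughout the paper an arbitrary sequence of step sizes

$$\{\lambda_k\}_{k=0}^\infty\subset[\bar\lambda_0,\bar\lambda_1],\qquad 0<\bar\lambda_0\le\bar\lambda_1<\infty,$$

is fixed. Given a sequence $\{x^k\}\subset S$, put $y^k=T_{\lambda_k}x^k$ and define the two errors of [14] by

$$e_k^{(1)}=\|x^{k+1}-y^k\|,$$

$$e_k^{(2)}=\big[f(x^{k+1})+\lambda_k^{-1}D(x^{k+1},x^k)-f(y^k)-\lambda_k^{-1}D(y^k,x^k)\big]^{1/2}.$$

Note the square root in $e_k^{(2)}$. Set

$$d_1(u',u)=\|u'-u\|,\qquad d_2(u',u)=D(u',u)^{1/2}.$$

A *gauge* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$; we put $\omega(\infty)=\infty$. The main examples are $\omega(t)=t^q$ with $0<q\le1$.

Let $\omega$ be a gauge and let $i\in\{1,2\}$. The kernel $\psi$ is *$(\omega,i)$-stable* if, for every objective, each sequence in $S$ which has a cluster point in $S$ and satisfies

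$$\sum_{k=0}^\infty\omega(e_k^{(i)})<\infty \tag{1.1}$$

converges to a point of $X_*$. The assumption on a cluster point only excludes escape to infinity or to the boundary of $S$. In the setting of [14] it holds whenever the errors are small enough.

A point $z\in S$ is *$(\omega,i)$-regular* if there are a neighborhood $U$ of $z$ and a number $L$ such that

$$D(z,u')-D(z,u)\le L\,\omega(d_i(u',u))\quad\text{for all }u,u'\in U. \tag{1.2}$$

For $\omega(t)=t$ and $i=1$ this says that $D(z,\cdot)$ is Lipschitz near $z$, which is strictly weaker than the Lipschitz continuity of $\nabla\psi$ near $z$.

**Theorem 1.1.** *Let $f$ be an objective such that every connected subset of $X_*$ with more than one point contains an $(\omega,i)$-regular point. Then each sequence in $S$ which has a cluster point in $S$ and satisfies (1.1) converges to a point of $X_*$.*

Our main result shows that this condition is exact for three classes of kernels. Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices with the Frobenius norm. If $h$ is a kernel on an interval $I$, then $\operatorname{tr}h(X)$ is a kernel on the matrices with spectrum in $I$, with gradient $h'(X)$ (see [9] and (4.1) below). We write $d_i^h$ for the functions $d_i$ associated with $h$.

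**Theorem 1.2.** *Let $\omega$ be a gauge and let $i\in\{1,2\}$.*

*(a) Let $\psi(x,y)=\psi_1(x)+\psi_2(y)$, where $\psi_1,\psi_2$ are kernels in spaces of positive dimension. Then $\psi$ is $(\omega,i)$-stable if and only if every point of $S$ is $(\omega,i)$-regular.*

*(b) Let $\psi$ be a kernel on $R^n$ which is positively homogeneous of degree $p>1$. Then $\psi$ is $(\omega,i)$-stable if and only if every nonzero point is $(\omega,i)$-regular.*

*(c) Let $\psi(X)=\operatorname{tr}h(X)$ in $\mathbb S^m$, where $m\ge2$ and $h$ is a kernel on $I$. Then $\psi$ is $(\omega,i)$-stable if and only if each point of $I$ has a neighborhood on which, for some $L$,*

$$|h'(s')-h'(s)|\le L\,\omega(d_i^h(s',s)). \tag{1.3}$$

*In each case, if the condition fails, then there are an objective and a divergent sequence, contained in a compact subset of $S$, which satisfy (1.1). The objective can be chosen as a convex $C^\infty$ function plus the indicator function of a compact convex set. If $S$ is the whole space, it can be chosen finite and $C^\infty$.*

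Part (a) covers every separable kernel in at least two variables. It also shows that, for an arbitrary kernel $\psi$, regularity of all points is equivalent to stability of $\psi(x)+t^2/2$.

Some structure is needed for the converse of Theorem 1.1. If $n=1$, then $|T_\lambda x-z|\le|x-z|$ for all $z\in X_*$, so every kernel is $(t,1)$-stable. Yet no point is $(t,1)$-regular if $\psi'$ is a strictly increasing singular function. For kernels outside the three classes we claim only sufficiency.

**Corollary 1.1.** *(a) For every gauge $\omega$ there is a kernel on $\mathbb S^2$ which is not $(\omega,1)$-stable.*

*(b) Let $1<p<2$. The squared norm $\|x\|_p^2/2$ on $R^n$ is $(t,1)$-stable. For $0<q\le1$, the squared Schatten norm $\|X\|_p^2/2$ on $\mathbb S^m$, $m\ge2$, is $(t^q,1)$-stable if and only if $q\le p-1$.*

For the power kernels we can decide the question for each prescribed nonincreasing sequence of tolerances. Call $\{\delta_k\}$ *$i$-safe* for a kernel defined on the whole space if, for every objective, each bounded sequence with $e_k^{(i)}\le\delta_k$ for all $k$ converges to a point of $X_*$. In $\mathbb S^m$ put

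$$E=\operatorname{diag}(0,1,0,\dots,0),\qquad K_0=\{tE:1\le t\le2\},\qquad Q_0=\{X:\|X\|\le4\}.$$

Let $\mathcal M$ be the set of continuous convex functions $f:Q_0\to[0,\infty)$ which vanish on $K_0$. It is complete in the uniform metric. Its elements, extended by $\infty$, are objectives.

**Theorem 1.3.** *Let $1<p<2$ and $i\in\{1,2\}$, and let $\{\delta_k\}$ be a nonincreasing sequence of positive numbers.*

*(a) For $\psi(x)=p^{-1}\sum_j|x_j|^p$ on $R^n$, the sequence $\{\delta_k\}$ is $i$-safe if and only if $\sum_k\delta_k<\infty$.*

*(b) For $\psi(X)=p^{-1}\operatorname{tr}|X|^p$ on $\mathbb S^m$, $m\ge2$, it is $i$-safe if and only if*

$$\sum_k\delta_k^{q_i}<\infty,\qquad\text{where } q_1=p-1,\quad q_2=2(p-1)/p .$$

*If this series diverges and $x^0\in Q_0$, then for all $f$ in a dense $G_\delta$ subset of $\mathcal M$ there is a sequence in $Q_0$ which starts at $x^0$, satisfies $e_k^{(i)}\le\delta_k$ for all $k$, and has both $E$ and $2E$ as cluster points.*

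For example, when $p=3/2$, errors in the iterates of size $(k+1)^{-2}$ are harmless for vectors but can prevent convergence for $2\times2$ matrices. Both kernels satisfy all the assumptions of [14] and have gradients with the same Hölder exponent. The difference is geometric. For vectors, $\nabla\psi$ fails to be Lipschitz along hyperplanes. For matrices it fails along the curved set $\{\det X=0\}$, and the exact steps which undo an error across this set can move the iterate along $X_*$ by much more than the size of the error.

Section 2 contains the proof of Theorem 1.1 and a continuity lemma. The construction behind Theorem 1.2 is given in Section 3 and is applied in Section 4. Sections 5 and 6 are devoted to Theorem 1.3. In the proofs $i$ and $\omega$ are fixed, and we write $d=d_i$, $e_k=e_k^{(i)}$ and "regular" for "$(\omega,i)$-regular".

## 2. Proof of Theorem 1.1 and a Continuity Lemma

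By concavity, $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, the reverse inequality holds for $0\le c\le1$, and $t=O(\omega(t))$ as $t\to0$.

For $z,u,u'\in S$ and $g=\nabla\psi(u')-\nabla\psi(u)$, the three-point identity of [5] gives

$$D(z,u')-D(z,u)=\langle g,u-z\rangle+D(u,u')=\langle g,u'-z\rangle-D(u',u). \tag{2.1}$$

We have $y=T_\lambda x$ if and only if $\xi:=\lambda^{-1}(\nabla\psi(x)-\nabla\psi(y))\in\partial f(y)$. In that case, for all $u\in S$,

$$f(u)+\lambda^{-1}D(u,x)-f(y)-\lambda^{-1}D(y,x)=\lambda^{-1}D(u,y)+\big[f(u)-f(y)-\langle\xi,u-y\rangle\big], \tag{2.2}$$

and the bracket is nonnegative. Taking $u=x^{k+1}$ and $u=z\in X_*$, we obtain

$$d(x^{k+1},y^k)\le\max\{1,\bar\lambda_1^{1/2}\}\,e_k, \tag{2.3}$$

$$D(z,y^k)\le D(z,x^k)-D(y^k,x^k)-\lambda_k(f(y^k)-f_*). \tag{2.4}$$

We also use the following two facts.

(P1) If the points $w_k$ lie in a compact set $C\subset S$ and $D(u_k,w_k)\to0$, then $u_k-w_k\to0$.

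Indeed, for small $r>0$ the minimum of $D(u,w)$ over $w\in C$, $\|u-w\|=r$ is positive, and $D(\cdot,w)$ increases along rays from $w$.

(P2) If $Z\subset S$ is compact, then the sublevel sets of $x\mapsto\min_{z\in Z}D(z,x)$ are compact subsets of $S$.

Indeed, fix a small $r>0$. The inequalities $D(z+rv,x)\ge0$, $\|v\|=1$, give $r\|\nabla\psi(x)\|\le D(z,x)+\mathrm{const}$ for $z\in Z$, and $\nabla\psi$ is a homeomorphism.

The next lemma is essentially contained in [14]. We prove it because our kernels need not satisfy the boundary axioms assumed there.

**Lemma 2.1.** *If $\{x^k\}\subset S$ has a cluster point in $S$ and $e_k\to0$, then $\rho(x^k,X_*)\to0$, $x^{k+1}-y^k\to0$ and $x^{k+1}-x^k\to0$.*

*Proof.* The function $V(x)=\min_{z\in X_*}D(z,x)$ is continuous and vanishes exactly on $X_*$. Choose $R>0$ such that the compact set $C=\{V\le R\}$ contains $x^k$ for infinitely many $k$, and let $0<\epsilon<R/2$.

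The function $D(y,x)+\bar\lambda_0(f(y)-f_*)$ is lower semicontinuous on $C\times C$ and vanishes only if $x=y\in X_*$. Hence there is $c\in(0,\epsilon)$ such that it is at least $2c$ whenever $V(x)\ge\epsilon$.

Suppose that $x^k\in C$. By (2.4), $V(y^k)\le V(x^k)$, and $V(y^k)\le V(x^k)-2c$ if $V(x^k)\ge\epsilon$. If moreover $k$ is large, then $V(x^{k+1})\le V(y^k)+c$ by (2.3) and (P1). Thus $V(x^{k+1})\le V(x^k)-c$ if $V(x^k)\ge\epsilon$, and $V(x^{k+1})\le2\epsilon$ otherwise. It follows that $V(x^k)\le2\epsilon$ for all large $k$.

So $V(x^k)\to0$, and $\rho(x^k,X_*)\to0$ by (P2). Finally, $D(y^k,x^k)\le V(x^k)$ by (2.4), and the other two assertions follow from (2.3) and (P1). ∎

*Proof of Theorem 1.1.* By Lemma 2.1 the sequence is bounded and its steps tend to zero, so its cluster set is a connected subset of $X_*$. If this set is a single point, we are done. Otherwise it contains a regular point $z$, and we localize the usual quasi-monotonicity argument [1, 10] at $z$.

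Let (1.2) hold on the open ball of radius $2s$ about $z$, with $L\ge0$. By (P2) the sets $\{D(z,\cdot)\le r\}$ shrink to $\{z\}$ as $r\to0$. Let $r$ be so small that this set lies in the ball of radius $s$. By (1.1), (2.3) and Lemma 2.1, there is $N$ such that

$$D(z,x^N)\le r/2,\qquad L\sum_{k\ge N}\omega(d(x^{k+1},y^k))\le r/2,\qquad \|x^{k+1}-y^k\|<s\quad(k\ge N).$$

If $k\ge N$ and $D(z,x^k)\le r$, then by (2.4) both $y^k$ and $x^{k+1}$ lie in the larger ball. Hence

$$D(z,x^{k+1})\le D(z,x^k)+L\,\omega(d(x^{k+1},y^k)).$$

By induction, $D(z,x^k)\le r$ for all $k\ge N$. Since $r$ is arbitrarily small, $x^k\to z$. ∎

**Lemma 2.2.** *Let $Q\subset S$ be compact and convex, and fix $x^k,x^{k+1}\in Q$. For objectives which are continuous on $Q$ and equal to $\infty$ outside $Q$, the error $e_k$ depends continuously on the objective in the uniform metric on $Q$.*

*Proof.* Let $|f-\tilde f|\le\epsilon$ on $Q$. Then the two values of $(e_k^{(2)})^2$ differ by at most $2\epsilon$. The exact iterate $\tilde y^k$ for $\tilde f$ solves the auxiliary problem for $f$ to within $2\epsilon$. So $D(\tilde y^k,y^k)\le2\bar\lambda_1\epsilon$ by (2.2), and (P1) applies. ∎

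## 3. Auxiliary Results for Theorem 1.2

**Lemma 3.1.** *Suppose that $z\in S$ is not regular. Then there are sequences $u_l\to z$ and $u_l'\to z$ such that, with*

$$g_l=\nabla\psi(u_l')-\nabla\psi(u_l),\qquad\gamma_l=\langle g_l,u_l-z\rangle,$$

*we have $\gamma_l>0$ and*

$$\omega(d(u_l',u_l))=o(\gamma_l),\qquad\langle g_l,u_l'-u_l\rangle=o(\gamma_l). \tag{3.1}$$

*Proof.* There are $\bar u_l\to z$ and $u_l'\to z$ such that

$$\Gamma_l:=D(z,u_l')-D(z,\bar u_l)>l\,\omega(d(u_l',\bar u_l)).$$

In particular, $d(u_l',\bar u_l)=o(\Gamma_l)$. From now on we omit the index $l$.

If $i=1$, take $u=\bar u$. Then $0\le D(u,u')\le\langle g,u'-u\rangle=o(\Gamma)$, and (2.1) gives $\gamma=\Gamma+o(\Gamma)$.

If $i=2$, define $u$ by $\nabla\psi(u)=(\nabla\psi(u')+\nabla\psi(\bar u))/2$. Then $u\to z$, and by (2.1)

$$D(u',\bar u)=D(u',u)+D(u,\bar u)+\langle g,u'-u\rangle .$$

All three terms are nonnegative, so $d(u',u)\le d(u',\bar u)$ and $\langle g,u'-u\rangle=o(\Gamma)$. Again by (2.1),

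$$\Gamma=2\langle g,u'-z\rangle-D(u',\bar u)=2\gamma+o(\Gamma).$$

In both cases the assertion follows after finitely many terms are discarded. ∎

Let $K\subset S$ be compact and convex, let $a,b\in K$ and let $\eta>0$. An *$\eta$-ladder from $a$ to $b$* consists of a vector $G$ and points

$$w_0=a,\ \ v_1,\ w_1,\ \dots,\ v_M,\ w_M,\ \ v_{M+1}=b$$

of $S$, all within distance $\eta$ of $K$, which have the following properties.

(L1) For $j=1,\dots,M$ we have $\nabla\psi(v_j)-\nabla\psi(w_j)=\tau_jG$, where $\tau_j>0$ and $\|\tau_jG\|\le\eta$.

(L2) $\langle G,w_j-z\rangle>0$ for all $z\in K$ and $j=1,\dots,M$.

(L3) $\sum_{j=0}^M\omega(d(v_{j+1},w_j))\le\eta$.

The algorithm will pass from $v_j$ to $w_j$ by exact steps, and from $w_j$ to $v_{j+1}$ by an error.

**Lemma 3.2.** *Suppose that $a\ne b$ and that for every $\eta>0$ there are $\eta$-ladders from $a$ to $b$ and from $b$ to $a$. Then there are an objective of the kind described in Theorem 1.2 and a sequence in a compact subset of $S$ which satisfies (1.1) and takes each of the values $a$ and $b$ infinitely often.*

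*Proof.* Fix a compact convex set $Q\subset S$ whose interior contains $K$. Until the last paragraph, the indicator function of $Q$ is added to all objectives.

Put $f_0=0$, $N_0=0$ and $x^0=a$. We construct nonnegative convex $C^\infty$ functions $f_l$ on $R^n$, each vanishing near $K$, integers $N_l>N_{l-1}$, and points $x^k\in Q$ for $k\le N_l$. The point $x^{N_l}$ will be $a$ for even $l$ and $b$ for odd $l$. The errors computed for $f_l$ will satisfy

$$\sum_{N_{s-1}\le k<N_s}\omega(e_k)<2^{-s},\qquad s=1,\dots,l. \tag{3.2}$$

Suppose that stage $l-1$ is complete. Choose an open neighborhood $U$ of $K$, contained in $Q\cap\{\rho(\cdot,K)<1/l\}$, on which $f_{l-1}=0$. Take an $\eta$-ladder from $x^{N_{l-1}}$ to the other one of the points $a,b$. If $\eta$ is small, then $U$ contains the arcs

$$A_j=(\nabla\psi)^{-1}\big([\nabla\psi(w_j),\nabla\psi(v_j)]\big),\qquad j=1,\dots,M.$$

By (L1) and the monotonicity of $\nabla\psi$, we have $\langle G,x\rangle\ge\langle G,w_j\rangle$ for $x\in A_j$. In view of (L2), there is a nonnegative convex $C^\infty$ function $\phi$, depending only on $\langle G,x\rangle$, which vanishes near $K$ and has gradient $G$ on all the arcs $A_j$. Put $f_l=f_{l-1}+\kappa\phi$ with $\kappa>0$.

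Continue the sequence as follows. From $w_0$ jump to $v_1$. Having arrived at $v_j$, where $1\le j\le M$, use the recursion

$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\lambda_k\kappa G$$

for as long as it produces points of $A_j$. These steps are exact for $f_l$. After finitely many of them the current point $x$ satisfies $\|\nabla\psi(x)-\nabla\psi(w_j)\|\le\bar\lambda_1\kappa\|G\|$, and we jump to $v_{j+1}$. The stage ends, at the index $N_l$, on arrival at $v_{M+1}$.

Only the $M+1$ jumps produce errors. Let $\kappa\to0$ and consider the jump from $x=x^k$ to $v_{j+1}$. Then $x\to w_j$ and $f_l\to0$ uniformly on $U$. Since $f_l\ge0$,

$$D(y^k,x)\le\bar\lambda_1f_l(x),\qquad (e_k^{(2)})^2\le f_l(v_{j+1})+\bar\lambda_0^{-1}D(v_{j+1},x).$$

Thus $y^k\to w_j$, and the upper limit of $e_k$ is at most $C\,d(v_{j+1},w_j)$, where $C=\max\{1,\bar\lambda_0^{-1/2}\}$. By (L3), inequality (3.2) holds for $s=l$ if $C\eta<2^{-l}$ and $\kappa$ is small. By Lemma 2.2 it remains true for $s<l$ if $\kappa$ is small.

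We also take $\kappa$ so small that all derivatives of $\kappa\phi$ of order at most $l$ are bounded by $2^{-l}$ on $Q\cup\{\|x\|\le l\}$. This completes stage $l$.

The functions $f_l$ converge to a convex $C^\infty$ function $f$, uniformly on $Q$. By (3.2) and Lemma 2.2, the errors for $f$ satisfy $\sum\omega(e_k)\le1$.

Finally, let $S=R^n$. Replace the indicator function of $Q$ by a nonnegative coercive convex $C^\infty$ function which vanishes on $Q$. Since $\rho(x^k,K)\to0$ and $x^{k+1}-y^k\to0$, the point $y^k$ lies in the interior of $Q$ for large $k$. For these $k$ neither $y^k$ nor $e_k$ changes, and the remaining errors are finite. ∎

## 4. Proofs of Theorem 1.2 and Corollary 1.1

In parts (a) and (b) sufficiency follows from Theorem 1.1. For necessity we construct the ladders required by Lemma 3.2. The index $l$ of the sequences from Lemma 3.1 is omitted. Note that $g\to0$ and $\gamma\to0$ as $l\to\infty$.

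*Proof of (a).* Suppose that some point is not regular. The functions $D$ and $d^2$ are sums of the corresponding functions for $\psi_1$ and $\psi_2$. Hence one of these kernels, say $\psi_1$, has a point $z$ which is not regular. Apply Lemma 3.1 to $\psi_1$ and $z$.

Choose distinct points $a_2,b_2$ in the zone of $\psi_2$ and put

$$\zeta=\nabla\psi_2(a_2)-\nabla\psi_2(b_2),\qquad y(t)=(\nabla\psi_2)^{-1}(\nabla\psi_2(a_2)-t\zeta),\quad 0\le t\le1.$$

Let $K_2$ be the convex hull of this curve. Set $K=\{z\}\times K_2$, $a=(z,a_2)$, $b=(z,b_2)$ and $C=\|\zeta\|\operatorname{diam}K_2$. Define

$$M=\lfloor C/\gamma\rfloor+1,\qquad G=(g,\zeta/M),\qquad v_j=\big(u',y(\tfrac{j-1}M)\big),\qquad w_j=\big(u,y(\tfrac jM)\big).$$

Then $\nabla\psi(v_j)-\nabla\psi(w_j)=G\to0$, and these points approach $K$ uniformly as $l\to\infty$. For $x\in K$,

$$\langle G,w_j-x\rangle\ge\gamma-C/M>0.$$

The sum in (L3) equals

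$$\omega(d(u',z))+(M-1)\,\omega(d(u',u))+\omega(d(z,u)),$$

which tends to zero by (3.1). So we have an $\eta$-ladder from $a$ to $b$ for large $l$. Exchanging $a_2$ and $b_2$ does not change $K$ and gives ladders from $b$ to $a$. ∎

*Proof of (b).* Let $z\ne0$ be a point which is not regular, and apply Lemma 3.1. We first show that $\langle g,u'\rangle=O(d(u',u))$.

If $i=1$, this follows from Euler's identity, which gives

$$\langle g,u'\rangle=p(\psi(u')-\psi(u))-\langle\nabla\psi(u),u'-u\rangle .$$

If $i=2$, consider the nonnegative function

$$t\mapsto D(tu',u)=t^p\psi(u')-\psi(u)-\langle\nabla\psi(u),tu'-u\rangle .$$

At $t=1$ it has value $d(u',u)^2$ and derivative $\langle g,u'\rangle$. Its second derivative is bounded on $[1/2,2]$, uniformly in $l$. Evaluating at $t=1\pm d(u',u)$ gives the required estimate.

Together with (3.1) this yields

$$\langle g,u\rangle=o(\gamma),\qquad\langle g,z\rangle=-\gamma+o(\gamma).$$

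Let $K=[z,2z]$. For a natural number $M$, let $t_0,\dots,t_M$ be the geometric progression from $1$ to $2$, or from $2$ to $1$. The number $\sigma=1-(t_j/t_{j-1})^{p-1}$ does not depend on $j$ and is $O(1/M)$. Put

$$G=g+\sigma\nabla\psi(u),\qquad v_j=t_{j-1}u',\qquad w_j=t_ju .$$

By homogeneity, $\nabla\psi(v_j)-\nabla\psi(w_j)=t_{j-1}^{p-1}G$. For large $l$ and $t\in[1,2]$,

$$\langle G,w_j-tz\rangle=t_j\langle g,u\rangle-t\langle g,z\rangle+\sigma\langle\nabla\psi(u),t_ju-tz\rangle\ge\gamma/2-C/M,$$

where $C>0$ does not depend on $l$ or $M$. Take $M=\lfloor2C/\gamma\rfloor+1$. Then (L2) holds and $G\to0$.

For $1\le j<M$ we have $d(v_{j+1},w_j)\le2^pd(u',u)$, and the first and last terms in (L3) tend to zero. By (3.1), for large $l$ we obtain $\eta$-ladders between $z$ and $2z$ in both directions. ∎

*Proof of (c).* Let $X'=\sum_js_j'P_j'$ and $X=\sum_ks_kP_k$ be spectral decompositions into projections of rank one. The numbers $c_{jk}=\langle P_j',P_k\rangle$ form a doubly stochastic matrix, and direct expansion gives

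$$d(X',X)^2=\sum_{j,k}c_{jk}\,d_i^h(s_j',s_k)^2,\qquad\|h'(X')-h'(X)\|^2=\sum_{j,k}c_{jk}\,(h'(s_j')-h'(s_k))^2. \tag{4.1}$$

Assume that (1.3) holds locally. By compactness it holds on each compact interval $J\subset I$, with $L$ depending on $J$. If both spectra lie in $J$, then

$$c_{jk}^{1/2}|h'(s_j')-h'(s_k)|\le L\,\omega\big(c_{jk}^{1/2}d_i^h(s_j',s_k)\big)\le L\,\omega(d(X',X)).$$

Hence $\|\nabla\psi(X')-\nabla\psi(X)\|\le mL\,\omega(d(X',X))$. By (2.1) every point is regular, and Theorem 1.1 applies.

Now assume that (1.3) fails near $c\in I$. There are sequences $s\to c$ and $s'\to c$, indexed by $l$, such that

$$\gamma:=|h'(s')-h'(s)|>0,\qquad\omega(d_i^h(s',s))=o(\gamma),$$

and such that the sign $\varepsilon$ of $s'-s$ is constant. Choose a nondegenerate compact interval $J\subset I$ and $\beta>0$ with $\varepsilon(c-t)\ge\beta$ for $t\in J$.

For a small $\theta>0$, let $P$ and $P'$ be the orthogonal projections onto the vectors

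$$(\cos\theta,\sin\theta,0,\dots,0)\quad\text{and}\quad(-\sin\theta,\cos\theta,0,\dots,0), \tag{4.2}$$

respectively. Then $\langle P,E\rangle=\sin^2\theta$, and $P'\to E$ as $\theta\to0$. Put

$$Z(t)=c\,\mathrm{Id}+(t-c)E,\qquad K=Z(J),\qquad X(s,t)=c\,\mathrm{Id}+(s-c)P+(t-c)P'.$$

Let $t_0,\dots,t_M$ run from either endpoint of $J$ to the other one in such a way that $h'(t_{j-1})-h'(t_j)=\zeta/M$, where $\zeta=h'(t_0)-h'(t_M)$. Define

$$v_j=X(s',t_{j-1}),\qquad w_j=X(s,t_j),\qquad G=\varepsilon\gamma P+(\zeta/M)P'.$$

Then $\nabla\psi(v_j)-\nabla\psi(w_j)=G$. For $t\in J$ and large $l$,

$$\langle\varepsilon P,w_j-Z(t)\rangle=\varepsilon(s-c)+\varepsilon(c-t)\sin^2\theta\ge\tfrac12\beta\sin^2\theta,$$

while $\langle P',w_j-Z(t)\rangle$ is bounded. So (L2) holds with $M=\lfloor C/\gamma\rfloor+1$ for a suitable $C=C(\theta)>0$.

Fix $\theta$ and let $l\to\infty$. Then $G\to0$, and the terms of (L3) with $1\le j<M$ have sum $(M-1)\,\omega(d_i^h(s',s))\to0$. The other two terms, and the distances from $v_j,w_j$ to $K$, have upper limits which tend to zero with $\theta$. Choosing first $\theta$ and then $l$, we obtain $\eta$-ladders between the endpoints of $K$ in both directions. Lemma 3.2 completes the proof. ∎

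*Proof of Corollary 1.1.* For (a), apply Theorem 1.2(c) with $h'(s)=s+\operatorname{sign}(s)\,\omega(|s|)^{1/2}$.

For (b), let $h(s)=|s|^p/p$. The function $D_h(c,\cdot)$ is smooth near $c$ if $c\ne0$, and

$$D_h(0,s)=(1-1/p)|s|^p. \tag{4.3}$$

So all points are $(t,1)$-regular for $\psi(x)=\sum_jh(x_j)$. By Theorem 1.2(c), the kernel $\psi(X)=\operatorname{tr}h(X)$ is $(t^q,1)$-stable exactly when $q\le p-1$.

In both cases the squared norm in the statement equals $\Phi\circ\psi$, where $\Phi(r)=(pr)^{2/p}/2$. We have

$$D_{\Phi\circ\psi}(z,x)=\Phi'(\psi(x))\,D_\psi(z,x)+D_\Phi(\psi(z),\psi(x)).$$

Near $z\ne0$ the last term is Lipschitz in $x$, and $\Phi'(\psi(x))$ is Lipschitz and positive. Thus $\psi$ and $\Phi\circ\psi$ have the same nonzero $(\omega,1)$-regular points. Both kernels are homogeneous, so Theorem 1.2(b) gives the assertion. ∎

## 5. Auxiliary Results for Theorem 1.3

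In this section $\psi(X)=p^{-1}\operatorname{tr}|X|^p$, $\alpha=p-1$, $q=q_i$, and we assume that

$$\sum_k\delta_k^q=\infty. \tag{5.1}$$

A finite sequence $x^N,\dots,x^{N'}$ in $Q_0$ is called *admissible* for $f\in\mathcal M$ if $e_k<\delta_k$ for $N\le k<N'$. By Lemma 2.2, the functions for which a given finite sequence is admissible form an open subset of $\mathcal M$.

**Lemma 5.1.** *Let $w\in K_0$, $b\in\{E,2E\}$, $N\ge0$ and $\eta>0$. There are $F\in\mathcal M$ with $\max F\le\eta$ and a sequence $x^N=w,\dots,x^{N'}$, admissible for $F$, such that $\|x^{N'}-b\|\le\eta$. Moreover, all its points and all the exact iterates $y^k$, $N\le k<N'$, lie within distance $\eta$ of $K_0$.*

*Proof.* Write $w=\bar tE$ and $b=t_bE$. If $\bar t=t_b$, take $F=0$ and $N'=N$. Otherwise let $P,P'$ be given by (4.2), and fix $\theta>0$ so small that

$$3\|P'-E\|<\eta,\qquad\|\bar tP'-w\|<\delta_N,\qquad D(\bar tP',w)<\lambda_N\delta_N^2. \tag{5.2}$$

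Put $\sigma=\frac18\operatorname{sign}(\bar t-t_b)\sin^2\theta$ and $G=\sigma P'-P$. For a small $\kappa>0$ and $k>N$ define

$$\mu_k=\kappa\delta_k^q,\qquad r_k=(\lambda_k\mu_k)^{1/\alpha},\qquad t_{N+1}=\bar t,\qquad t_{k+1}^\alpha=t_k^\alpha-\sigma\lambda_k\mu_k .$$

By (5.1), the numbers $t_k$ reach or pass $t_b$. Let $N'$ be the first index at which this happens. Then $t_{N'}\to t_b$ as $\kappa\to0$, and we may assume that $t_k\in[1/2,3]$ and $r_k\le1$ for $N<k\le N'$. Set

$$x^k=-r_kP+t_kP'\quad(N<k\le N'),\qquad \hat y^k=t_{k+1}P'\quad(N<k<N').$$

These points lie in $Q_0$, and

$$\nabla\psi(x^k)-\nabla\psi(\hat y^k)=\lambda_k\mu_kG. \tag{5.3}$$

Put $c_k=\sigma t_k$. Since the derivative of $t^\alpha$ is at most $2$ on $[1/2,3]$,

$$c_k-c_{k+1}\ge\sigma^2\bar\lambda_0\mu_k/2 .$$

On the other hand, $r_{k+1}\le(\bar\lambda_1\mu_k)^{1/\alpha}$, where $1/\alpha>1$ and $\mu_k\le\kappa\delta_0^q$. Hence for small $\kappa$, uniformly in $k$,

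$$\langle G,\hat y^k\rangle=c_{k+1}<\langle G,x^{k+1}\rangle=c_{k+1}+r_{k+1}\le c_k. \tag{5.4}$$

Let $\phi$ be the continuous piecewise linear function which vanishes on $(-\infty,c_{N'}]$, has slope $\mu_k$ on $[c_{k+1},c_k]$ for $N<k<N'$, and has slope $\mu_{N+1}$ on $[c_{N+1},\infty)$. It is convex because $\{\mu_k\}$ is nonincreasing. Put $F(X)=\phi(\langle G,X\rangle)$ on $Q_0$. For $t\in[1,2]$,

$$\langle G,tE\rangle=t(\sigma\cos^2\theta-\sin^2\theta)\le-\tfrac78\sin^2\theta<-\tfrac38\sin^2\theta\le c_{N'}.$$

Thus $F\in\mathcal M$. Also $\max F=O(\kappa)$.

Let $N<k<N'$. By (5.4), $\mu_kG\in\partial F(\hat y^k)$, so (5.3) shows that $y^k=\hat y^k$. Again by (5.4), the bracket in (2.2) vanishes for $u=x^{k+1}$. Therefore

$$e_k^{(1)}=r_{k+1},\qquad(e_k^{(2)})^2=r_{k+1}^p/(p\lambda_k),\qquad r_{k+1}\le(\bar\lambda_1\kappa)^{1/\alpha}\delta_k^{q/\alpha}.$$

Since $q_1/\alpha=1$ and $pq_2/\alpha=2$, we obtain $e_k<\delta_k$ for small $\kappa$, uniformly in $k$.

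For $k=N$ we have $y^N=w$, because $w$ minimizes $F$. As $\kappa\to0$, we have $x^{N+1}\to\bar tP'$ and $F\to0$ uniformly. So $e_N<\delta_N$ for small $\kappa$, by (5.2). The assertions on distances follow from the first inequality in (5.2) when $\kappa$ is small. ∎

**Lemma 5.2.** *Let $\mathcal U\subset\mathcal M$ be nonempty and open, and let $x^0,\dots,x^{N_0}$ be admissible for every function in $\mathcal U$. Let $b\in\{E,2E\}$ and $\epsilon>0$. Then there are a nonempty open set $\mathcal V\subset\mathcal U$ and an extension $x^0,\dots,x^{N'}$, admissible for every function in $\mathcal V$, such that $\|x^{N'}-b\|\le\epsilon$.*

*Proof.* Take $f\in\mathcal U$ and $\beta>0$ such that $f_1=f+\beta\rho(\cdot,K_0)\in\mathcal U$. Continue the sequence by exact steps for $f_1$.

By (2.4), $\sum D(x^{k+1},x^k)<\infty$. By (P1) and the uniform continuity of $\nabla\psi$ on $Q_0$, the subgradients

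$$\xi_k=\lambda_k^{-1}(\nabla\psi(x^k)-\nabla\psi(x^{k+1}))\in\partial f_1(x^{k+1})$$

tend to zero. The subgradient inequality, applied to the point of $K_0$ nearest to $x^{k+1}$, gives

$$\beta\rho(x^{k+1},K_0)\le f_1(x^{k+1})\le\|\xi_k\|\,\rho(x^{k+1},K_0).$$

Hence $w:=x^N\in K_0$ for some $N>N_0$.

Let $\mathcal U_1$ be the set of functions in $\mathcal U$ for which $x^0,\dots,x^N$ is admissible. It is open and contains $f_1$. So it contains $f_2=\max\{f_1-r,0\}$ for a small $r>0$. Choose $\eta\in(0,\epsilon)$ such that $f_2$ vanishes within distance $\eta$ of $K_0$, and such that $f_2+F\in\mathcal U_1$ for every $F\in\mathcal M$ with $\max F\le\eta$.

Take $F$ and $x^N,\dots,x^{N'}$ from Lemma 5.1. The nonnegative function $f_2$ vanishes at these points and at the exact iterates for $F$. Therefore, for $N\le k<N'$, the exact iterates and the errors for $f_2+F$ coincide with those for $F$. Thus $x^0,\dots,x^{N'}$ is admissible for $f_2+F$. It remains to let $\mathcal V$ be the set of functions in $\mathcal U$ for which this sequence is admissible. ∎

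## 6. Proof of Theorem 1.3

Let $h(s)=|s|^p/p$ and $\alpha=p-1$.

*Proof of (a).* As noted at (4.3), every point is $(t,1)$-regular. Since $p<2$, the kernel is strongly convex on bounded sets. So $d_1\le Cd_2$ locally, and every point is also $(t,2)$-regular. By Theorem 1.1, summable tolerances are safe.

Conversely, let $\sum\delta_k=\infty$. Let $f$ be the indicator function of the segment joining $(1,0,\dots,0)$ and $(2,0,\dots,0)$. For sequences in this segment, $y^k=x^k$ and $e_k\le C\|x^{k+1}-x^k\|$ with a constant $C$. Steps of length at most $\delta_k/C$ suffice to traverse the segment infinitely often.

*Proof of (b).* We have $|h'(s')-h'(s)|\le2|s'-s|^\alpha$, which is (1.3) for $i=1$ and $\omega(t)=t^{q_1}$. This estimate and convexity give, for every real $\tau$,

$$h(s)+h'(s)(s'-\tau-s)\le h(s'-\tau)\le h(s')-h'(s')\tau+2|\tau|^p .$$

Thus $D_h(s',s)\ge(h'(s')-h'(s))\tau-2|\tau|^p$. Maximizing over $\tau$, we obtain

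$$|h'(s')-h'(s)|\le C\,D_h(s',s)^{\alpha/p}.$$

This is (1.3) for $i=2$ and $\omega(t)=t^{q_2}$; note that $q_2<1$. By Theorem 1.2(c), the sequence $\{\delta_k\}$ is $i$-safe if $\sum\delta_k^{q_i}<\infty$.

Now assume (5.1) and fix $x^0\in Q_0$. Let $\mathcal A$ be the set of all $f\in\mathcal M$ for which there is a sequence with the properties in the last assertion of the theorem.

We use the Banach–Mazur game, in which two players alternately choose nonempty open sets

$$\mathcal U_1\supset\mathcal V_1\supset\mathcal U_2\supset\mathcal V_2\supset\cdots .$$

A set is residual if the second player has a strategy which forces $\bigcap_l\mathcal V_l$ to lie in it [7, Theorem 8.33].

The second player starts with the one-term sequence $x^0$. At move $l$ this player applies Lemma 5.2 to $\mathcal U_l$ and to the finite sequence constructed so far, with $\epsilon=1/l$, and with $b=E$ for odd $l$ and $b=2E$ for even $l$. The lemma supplies $\mathcal V_l$ and an extension of the sequence.

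The play produces an infinite sequence in $Q_0$ with cluster points $E$ and $2E$. For every $f\in\bigcap_l\mathcal V_l$ it satisfies $e_k<\delta_k$ for all $k$. Hence $\bigcap_l\mathcal V_l\subset\mathcal A$, and $\mathcal A$ is residual. Since $\mathcal M$ is complete, $\mathcal A$ contains a dense $G_\delta$ set. In particular $\mathcal A\neq\emptyset$, so $\{\delta_k\}$ is not $i$-safe. ∎
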